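\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hscale=0.7,centering]{geometry}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\kmax}{\kappa_{\max}}
\newcommand{\CT}{\mathcal{T}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]

\title{\textbf{How large can Bergsma's covariance be?\\ Sharp bounds for given marginals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hoeffding (1940) showed that, for given marginals, the ordinary covariance takes its extreme values at the two monotone couplings. We study the same question for Bergsma's covariance $\kappa$, which is one quarter of the squared distance covariance. Since $\kappa$ is quadratic in the joint distribution, the classical argument does not apply. Its conclusion can fail by a factor arbitrarily close to $2$.

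We prove that the conclusion does hold for every pair of log-concave marginals, and more generally for every bi-log-concave pair. For these, only a monotone coupling can maximize $\kappa$.

A monotone coupling is also optimal for any two symmetric marginals, and for any two skewed marginals whose shorter sides satisfy a convexity condition of Cauchy type. If one marginal is symmetric and satisfies this condition, the other can be arbitrary. The Cauchy exponent cannot be improved.

We solve the problem completely when one variable takes two values, and characterize the distributions for which the increasing coupling is optimal against every partner. These results give the exact range of the distance correlation, a normalized coefficient whose upper bound is attained, and a finite sample rearrangement inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

The covariance $\kappa(X,Y)$ of Bergsma (2006) is the squared $L^2$ distance between the joint distribution function of two real variables and the product of their marginals. The associated correlation $\rho$ is the square of the distance correlation of Sz\'ekely, Rizzo and Bakirov (2007). It equals $0$ only under independence, and equals $1$ only under a linear relation.

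Kappara, Bose and Bhattacharjee (2022) examined how $\kappa$ responds to the strength of dependence when the marginals are held fixed. They did this analytically for the normal and Gumbel families, and by simulation for six families, in each of which the two marginals agree. When the marginals have different shapes, a linear relation is impossible and $\rho$ cannot reach $1$. To interpret a value of $\rho$, one then has to know how large it could have been, and which kind of dependence makes it largest.

For the ordinary covariance the answer is due to Hoeffding (1940): the extremes occur at the increasing and the decreasing couplings. For $\kappa$, the Cauchy--Schwarz inequality gives the answer when the marginals are of the same type, but little else appears to be known. Bergsma (2006) discussed Fr\'echet bounds for the individual components of $\rho$. \c{C}amk{\i}ran (2023) maximized the distance covariance over bounded vectors, leaving the marginals free.

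Related problems have been studied in optimal transport. Catalano and Lavenant (2025) discuss normalizing a dependence measure by its supremum over all couplings, and point out the difficulty of finding that supremum. For the Wasserstein distance from independence, the case of two uniform marginals was settled by Ansari (2026) and by Schrott (2026), who also treats standard normal marginals. For the Gromov--Wasserstein problem on the line, which like ours is quadratic, Beinert, Heiss and Steidl (2023) showed that monotone couplings need not be optimal.

In Section \ref{sec:bergsma} we state the problem, and show by an example that Hoeffding's theorem does not extend to $\kappa$ without assumptions. In Section \ref{sec:fold} we rewrite $\kappa$ by folding both variables at their medians, and derive a scaling inequality.

Section \ref{sec:main} contains the main results. Theorem \ref{theo:lc} extends Hoeffding's theorem to all pairs of bi-log-concave marginals. Theorem \ref{theo:skew} covers symmetric and skewed marginals, and allows atoms and heavy tails. Theorem \ref{theo:binary} treats a two-point marginal and gives a necessary and sufficient condition. Theorem \ref{theo:tails} shows what fails when the tails are heavier.

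In Section \ref{sec:est} we normalize $\kappa$ and prove a sample version of the bound. Section \ref{sec:disc} lists the cases that remain open. An elementary inequality is verified in the Appendix.

\section{Bergsma's covariance and the Fr\'echet bounds}\label{sec:bergsma}

Throughout, $X$ and $Y$ are non-degenerate real variables with finite means. Their marginal distribution functions are $F_1$ and $F_2$, and their joint distribution function is $F_{12}$. We work with the representation
\begin{equation}\label{eq:kappa}
\kappa(X,Y)=\iint\big[F_{12}(x,y)-F_1(x)F_2(y)\big]^2dx\,dy,\qquad
\rho(X,Y)=\frac{\kappa(X,Y)}{\sqrt{\kappa(X,X)\kappa(Y,Y)}}.
\end{equation}
See Bergsma (2006), or Theorem 2 of Kappara et al.\ (2022). The integrand is bounded by the integrable function $F_1(1-F_1)F_2(1-F_2)$.

Every $F_{12}$ lies between the Fr\'echet bounds $\max(F_1+F_2-1,0)$ and $\min(F_1,F_2)$. These are the distribution functions of the \textit{decreasing} and the \textit{increasing} couplings, which together we call the \textit{monotone} couplings. The corresponding values of $\kappa$ are
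\begin{eqnarray*}
\kappa^-&:=&\iint\big[\max\big(F_1(x)+F_2(y)-1,0\big)-F_1(x)F_2(y)\big]^2dx\,dy,\\
\kappa^+&:=&\iint\big[\min\big(F_1(x),F_2(y)\big)-F_1(x)F_2(y)\big]^2dx\,dy.
\end{eqnarray*}

Let $\kmax$ be the supremum of $\kappa$ over all couplings of $F_1$ and $F_2$. It is attained, by weak compactness and dominated convergence. Replacing $F_{12}$ by $tF_{12}+(1-t)F_1F_2$ multiplies $\kappa$ by $t^2$. Hence the possible values of $\kappa$ form the interval $[0,\kmax]$. The Fr\'echet bounds give
\begin{equation}\label{eq:two}
\max(\kappa^+,\kappa^-)\leq\kmax\leq\kappa^++\kappa^-\leq2\max(\kappa^+,\kappa^-).
\end{equation}
The question is whether the first inequality is an equality. The difficulty is that $F_{12}$ can be near the upper bound in one part of the plane and near the lower bound in another.
\vskip5pt

\noindent\textbf{Example 1}. Let $Y$ take the values $-1,0,1$ with probabilities $\epsilon,1-2\epsilon,\epsilon$, where $\epsilon<1/4$. Let $X=|Y|$. Then
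$$\kappa(X,Y)=2\epsilon^2(1-2\epsilon)^2,\qquad \kappa^+=\kappa^-=\epsilon^2(1-2\epsilon)^2+4\epsilon^4 .$$
So neither monotone coupling is optimal. Letting $\epsilon\to0$ shows that the constant $2$ in \eqref{eq:two} is best possible.

\section{Another look at $\kappa$}\label{sec:fold}

\subsection{Folding at the medians}

Let $C$ be a copula such that $F_{12}=C(F_1,F_2)$, and let $(U,V)$ have distribution function $C$. Define the \textit{spacing measure} $\mu$ of $F_1$ on $(0,1)$ by
$$\mu(E):=\text{Lebesgue measure of }\{x:F_1(x)\in E\}.$$
This is the Stieltjes measure of the quantile function, and $\int u(1-u)\,d\mu(u)<\infty$. If $F_1$ has a density $f_1$ which is positive on $\{0<F_1<1\}$, then $\mu$ has the density $1/f_1(F_1^{-1}(u))$. Let $\nu$ be the spacing measure of $F_2$. Then \eqref{eq:kappa} becomes
\begin{equation}\label{eq:copula}
\kappa=\iint\big[C(u,v)-uv\big]^2d\mu(u)\,d\nu(v).
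\end{equation}

We split $\mu$ into two \textit{halves}, which are measures on $(0,1]$. The lower half $\mu_-$ is the image of the restriction of $\mu$ to $(0,1/2)$ under $u\mapsto2u$. The upper half $\mu_+$ is the image of the restriction to $(1/2,1)$ under $u\mapsto2(1-u)$. In addition, each half receives the mass $\mu(\{1/2\})/2$ at the point $1$. Define $\nu_-$ and $\nu_+$ in the same way. Note that $F_1$ is symmetric about some point if and only if $\mu_-=\mu_+$.

Let $S$ and $T$ be the signs of $U-1/2$ and $V-1/2$. Put $A=2\min(U,1-U)$ and $B=2\min(V,1-V)$. For $\sigma,\tau\in\{-,+\}$ and $a,b\in(0,1]$, let
$$N_{\sigma\tau}(a,b):=2\,\BP(S=\sigma,\ T=\tau,\ A\leq a,\ B\leq b).$$
Then $0\leq N_{\sigma\tau}(a,b)\leq\min(a,b)$. For all $a,b>0$, let
$$\psi(a,b):=\min(a,b)^2\big(1-\max(a,b)\big)_+ .$$
Finally, define
$$G_{\sigma\tau}:=\iint\big(N_{\sigma\tau}^2-abN_{\sigma\tau}\big)\,d\mu_\sigma(a)\,d\nu_\tau(b),\qquad
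Z_{\sigma\tau}:=\iint\psi(a,b)\,d\mu_\sigma(a)\,d\nu_\tau(b).$$
Both integrands are at most $ab$ in absolute value, so the integrals are finite.

\begin{lemma}\label{lem:fold}
There is a constant $c$, depending only on the marginals, such that
$$4\kappa=c+\sum_{\sigma,\tau}G_{\sigma\tau},\qquad 4\kappa^+=c+Z_{++}+Z_{--},\qquad 4\kappa^-=c+Z_{+-}+Z_{-+}.$$
\end{lemma}

\begin{proof}
The quantity $C(u,v)-uv$ is the covariance of the indicators of $\{U\leq u\}$ and $\{V\leq v\}$. Suppose $u$ corresponds to the point $a$ of the half $\sigma$, and $v$ to the point $b$ of the half $\tau$. Then $\{U\leq u\}$ or its complement agrees almost surely with $\{S=\sigma,A\leq a\}$, which has probability $a/2$. The analogous statement holds for $V$. Therefore
$$4\big[C(u,v)-uv\big]^2=\Big(N_{\sigma\tau}-\frac{ab}{2}\Big)^2=N_{\sigma\tau}^2-abN_{\sigma\tau}+\frac{a^2b^2}{4}.$$
Integrating gives the first relation. When $V=U$, we have $N_{++}=N_{--}=\min(a,b)$ and $N_{+-}=N_{-+}=0$. When $V=1-U$, the two pairs change places. Since $\min(a,b)^2-ab\min(a,b)=\psi(a,b)$ on $(0,1]^2$, the other relations follow.
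\end{proof}

\subsection{A scaling inequality}

For $0\leq\xi<2$, let $\CT_\xi$ be the class of measures on $(0,1]$ whose restriction to $(0,1)$ has a density $w$ such that $b^{1+\xi}w(b)$ is non-decreasing. The classes increase with $\xi$. For $\xi>0$, the borderline density $b^{-1-\xi}$ corresponds to a tail probability of order $|x|^{-1/\xi}$.

Suppose $F$ has a positive density. Then its lower half is in $\CT_0$ if $\log F$ is concave below the median, and in $\CT_1$ if $1/F$ is convex there. The borderline for $\CT_1$ is a Cauchy tail.

For a measure $\lambda$ on $(0,1]$, write $\Psi_\lambda(a):=\int\psi(a,b)\,d\lambda(b)$. Also let
$$\theta_{\sigma\tau}(a):=\frac{N_{\sigma\tau}(a,1)}{a}=\BP(T=\tau\mid S=\sigma,\ A\leq a).$$
Then $\theta_{\sigma+}+\theta_{\sigma-}=1$. Hence the non-decreasing function $a\,\theta_{\sigma\tau}(a)$ is $1$-Lipschitz.

\begin{lemma}\label{lem:scale}
Write $N=N_{\sigma\tau}(a,b)$ and $\theta=\theta_{\sigma\tau}(a)$. Then
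\begin{equation}\label{eq:point}
N^2-abN\leq\psi(a,b)\qquad\text{and}\qquad N^2-abN\leq\theta^2\psi(a,b/\theta),
\end{equation}
where the last expression is $0$ if $\theta=0$. If $\nu_\tau\in\CT_\xi$, then
\begin{equation}\label{eq:scale}
\int\big(N^2-abN\big)\,d\nu_\tau(b)\leq\theta^{2-\xi}\,\Psi_{\nu_\tau}(a).
\end{equation}
\end{lemma}

\begin{proof}
By convexity, $0\leq N\leq m$ implies $N^2-abN\leq(m^2-abm)_+$. Taking $m=\min(a,b)$ gives the first bound. Taking $m=\min(\theta a,b)=\theta\min(a,b/\theta)$ gives the second.

Inequality \eqref{eq:scale} is now clear if $\theta$ is $0$ or $1$. Otherwise $\psi(a,b/\theta)$ vanishes for $b\geq\theta$, and $w(\theta b)\leq\theta^{-1-\xi}w(b)$. Hence
$$\int\psi(a,b/\theta)\,d\nu_\tau(b)=\theta\int_0^1\psi(a,b)\,w(\theta b)\,db\leq\theta^{-\xi}\,\Psi_{\nu_\tau}(a).$$
This completes the proof.
\end{proof}

\section{The largest value of $\kappa$}\label{sec:main}

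\subsection{Log-concave marginals}

Call $F$ \textit{bi-log-concave} if it has a density $f$ such that, on $\{0<F<1\}$, $f$ is positive, $f/F$ is non-increasing, and $f/(1-F)$ is non-decreasing. This class was introduced by D\"umbgen, Kolesnyk and Wilke (2017). It contains all distributions with a log-concave density, and many multimodal ones.

\begin{theorem}\label{theo:lc}
Suppose $F_1$ and $F_2$ are bi-log-concave. Then
$$\kmax=\max(\kappa^+,\kappa^-),$$
and every coupling that attains this value is monotone.
\end{theorem}

The proof rests on the following lemma. When one half of $X$ is shared between the two halves of $Y$, it bounds the sum of the resulting fractions $G_{\sigma\tau}/Z_{\sigma\tau}$ by one. The two halves of $Y$ may have different shapes, so the trivial bound $\theta^2+(1-\theta)^2\leq1$ is not enough.

\begin{lemma}\label{lem:key}
Let $\lambda,\lambda_1,\lambda_2$ be measures on $(0,1)$. Suppose each has a positive density $w$ such that
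\begin{equation}\label{eq:class}
a\,w(a)\ \text{is non-decreasing}\qquad\text{and}\qquad w(a)/a\ \text{is non-increasing}.
\end{equation}
Let $P_i$ be the probability measure proportional to $\Psi_{\lambda_i}(a)\,d\lambda(a)$, $i=1,2$. Let $\theta(a)=x(a)/a$, where $x$ is non-decreasing and $1$-Lipschitz on $[0,1]$ with $x(0)=0$. Then
\begin{equation}\label{eq:key}
\int\theta^2\,dP_1+\int(1-\theta)^2\,dP_2\leq1.
\end{equation}
The inequality is strict if $0<\theta(1)<1$.
\end{lemma}

\begin{proof}
\textit{Step 1: reduction to a one-parameter family.} By \eqref{eq:class}, $\lambda_i$ is a positive mixture of the measures
$$\mathbf{1}(e^{-r}<b<1)\,\frac{db}{b},\qquad 0<r\leq\infty.$$
So $P_i$ is a mixture of the corresponding probability measures. It is therefore enough to prove the claims when $\lambda_1$ and $\lambda_2$ belong to this family, with parameters $r_1$ and $r_2$. The function $1-\theta$ satisfies the same assumptions as $\theta$, so we may suppose $r_1\geq r_2$.

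From now on we use the variable $t=-\log a\in(0,\infty)$. With $g(s)=e^{2s}-e^s$, we have $\psi(e^{-t},e^{-s})=e^{-2t}e^{-2s}g(\min(t,s))$. Hence $\Psi_{\lambda_i}(a)=a^2\gamma_{r_i}(t)$, where
$$\gamma_r(t):=\int_0^re^{-2s}g\big(\min(t,s)\big)\,ds,\qquad\text{and in particular}\quad\gamma_\infty(t)=t-\frac{1-e^{-t}}{2}.$$
Fix $t<t'$. The ratio $g(\min(t',s))/g(\min(t,s))$ is at least $1$ and is non-decreasing in $s$. Its average over $(0,r)$ with weights $e^{-2s}g(\min(t,s))$ equals $\gamma_r(t')/\gamma_r(t)$. It follows that
\begin{equation}\label{eq:mlr}
1\leq\frac{\gamma_{r_2}(t')}{\gamma_{r_2}(t)}\leq\frac{\gamma_{r_1}(t')}{\gamma_{r_1}(t)}\leq\frac{\gamma_\infty(t')}{\gamma_\infty(t)}.
\end{equation}

Let $P_0$ be the probability measure proportional to $a^2d\lambda(a)$. For $i=0,1,2$, let $p_i$ and $\bar P_i$ be the density and the survival function of $t$ under $P_i$. For $i=1,2$, the density $p_i$ is proportional to $\gamma_{r_i}p_0$. Also $p_0$ is proportional to $a^3w(a)$, where $w$ is the density of $\lambda$. So by \eqref{eq:class},
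\begin{equation}\label{eq:p0}
e^{2t}p_0(t)\ \text{is non-increasing}\qquad\text{and}\qquad e^{4t}p_0(t)\ \text{is non-decreasing}.
\end{equation}

\textit{Step 2: comparison of $P_1$ and $P_2$.} We claim that
\begin{equation}\label{eq:close}
0\leq\bar P_1(t)-\bar P_2(t)<p_1(t)\qquad\text{for all }t>0.
\end{equation}
By \eqref{eq:mlr}, the likelihood ratios $p_2/p_0$ and $p_1/p_2$ are non-decreasing. Hence $\bar P_0\leq\bar P_2\leq\bar P_1$. This gives the first inequality, and also
\begin{equation}\label{eq:c1}
\bar P_1-\bar P_2\leq\bar P_1-\bar P_0\leq\bar P_1(1-\bar P_0).
\end{equation}

Let $L$ have density $p_0$. By \eqref{eq:p0}, the conditional law of $L-t$ given $L>t$ is stochastically smaller than the exponential law with rate $2$. Since $\gamma_\infty$ is increasing,
$$\BE\big[\gamma_\infty(L)\mid L>t\big]\leq\int_0^\infty\gamma_\infty(t+s)\,2e^{-2s}ds=t+\frac{e^{-t}}{3}.$$
Using \eqref{eq:mlr} again,
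\begin{equation}\label{eq:c2}
\frac{\bar P_1(t)}{p_1(t)}=\frac{\bar P_0(t)}{p_0(t)}\,\BE\Big[\frac{\gamma_{r_1}(L)}{\gamma_{r_1}(t)}\ \Big|\ L>t\Big]
\leq\frac{\bar P_0(t)}{p_0(t)}\cdot\frac{t+e^{-t}/3}{\gamma_\infty(t)}.
\end{equation}

The two parts of \eqref{eq:p0} give $\bar P_0\leq p_0/2$ and $1-\bar P_0\leq p_0\,(e^{4t}-1)/4$. Thus
\begin{equation}\label{eq:c3}
\frac{p_0}{\bar P_0(1-\bar P_0)}=\frac{p_0}{\bar P_0}+\frac{p_0}{1-\bar P_0}\geq2+\frac{4}{e^{4t}-1}=2\coth2t.
\end{equation}
Combining \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3}, we get
$$\frac{\bar P_1(t)-\bar P_2(t)}{p_1(t)}\leq\frac{(t+e^{-t}/3)\tanh2t}{2t-1+e^{-t}}.$$
The right side is less than $1$ by Lemma \ref{lem:elem} in the Appendix. This proves \eqref{eq:close}.

\textit{Step 3: integration by parts.} As a function of $t$, $\theta$ is Lipschitz, and $d\theta/dt=\theta-x'(a)\leq\theta$ almost everywhere. Let $\Phi=1-(1-\theta)^2$. Then
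$$\Phi=\theta^2+2\theta(1-\theta)\qquad\text{and}\qquad\frac{d\Phi}{dt}\leq2\theta(1-\theta).$$
The functions $\bar P_i$ decay exponentially. So by \eqref{eq:close},
\begin{eqnarray*}
\int\Phi\,dP_1-\int\Phi\,dP_2&=&\int_0^\infty\frac{d\Phi}{dt}\,(\bar P_1-\bar P_2)\,dt\\
&\leq&\int_0^\infty2\theta(1-\theta)(\bar P_1-\bar P_2)\,dt\ \leq\ \int2\theta(1-\theta)\,dP_1.
\end{eqnarray*}
Rearranging gives $\int\theta^2dP_1\leq\int\Phi\,dP_2$, which is \eqref{eq:key}. If $0<\theta(1)<1$, then $\theta(1-\theta)>0$ on an interval, and the last inequality in the display is strict.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lc}]
Let $q$ be the density of the spacing measure of a bi-log-concave distribution. By definition, $uq(u)$ is non-decreasing and $(1-u)q(u)$ is non-increasing. So each half has a positive density $w$ such that $aw(a)$ is non-decreasing and $(2-a)w(a)$ is non-increasing. Since $a(2-a)$ increases on $(0,1)$, all four halves satisfy \eqref{eq:class}. In particular they are in $\CT_0$.

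Put $R_{\sigma\tau}=\max(G_{\sigma\tau},0)/Z_{\sigma\tau}$. By \eqref{eq:scale} with $\xi=0$,
$$R_{\sigma\tau}\leq\frac{\int\theta_{\sigma\tau}^2\,\Psi_{\nu_\tau}\,d\mu_\sigma}{\int\Psi_{\nu_\tau}\,d\mu_\sigma}.$$
Lemma \ref{lem:key} now gives $R_{\sigma+}+R_{\sigma-}\leq1$. Interchanging $X$ and $Y$ gives $R_{+\tau}+R_{-\tau}\leq1$.

Let $\alpha=\max(R_{++},R_{--})\in[0,1]$. In the $2\times2$ array $(R_{\sigma\tau})$, each off-diagonal entry shares a row or a column with each diagonal entry. Hence $R_{+-}$ and $R_{-+}$ are at most $1-\alpha$. By Lemma \ref{lem:fold},
\begin{equation}\label{eq:mix}
\kappa\leq\alpha\kappa^++(1-\alpha)\kappa^-\leq\max(\kappa^+,\kappa^-).
\end{equation}

It remains to examine equality. Note that $\theta_{++}(1)=\theta_{--}(1)=\BP(S=T)$. If $0<\BP(S=T)<1$, all four row and column inequalities are strict. Then $R_{+-}<1-\alpha$, and \eqref{eq:mix} is strict.

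If $\BP(S=T)=1$, then $G_{+-}=G_{-+}=0$, and \eqref{eq:point} gives $\kappa\leq\kappa^+$. The halves have positive densities, so equality forces $N_{++}=N_{--}=\min(a,b)$. This means $V=U$. In the same way, equality with $\BP(S=T)=0$ forces $V=1-U$.
\end{proof}

\subsection{Symmetric and skewed marginals}

We say that $F_1$ is \textit{right skewed} if $\mu_+\geq\mu_-$ as measures. When there is a positive density, this means $f_1(F_1^{-1}(u))\geq f_1(F_1^{-1}(1-u))$ for $u<1/2$. This is a classical notion of strong skewness; see Doksum (1975). Symmetric distributions count as right skewed.

\begin{theorem}\label{theo:skew}
We have $\kmax=\kappa^+$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $F_1$ and $F_2$ are both symmetric.
\item $F_2$ is symmetric with halves in $\CT_1$, and $F_1$ is arbitrary.
\item $F_1$ and $F_2$ are both right skewed, and their lower halves are in $\CT_1$.
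\end{enumerate}
In (ii) and (iii), if the density of $\nu_-$ is positive on $(0,1)$, then every maximizing coupling is monotone.
\end{theorem}

\begin{remark}\rm
(a) Case (ii) applies to the normal, uniform, Laplace and logistic distributions. It also applies to Student's distribution with more than one degree of freedom, because convexity of $f^{-1/2}$ implies convexity of $1/F$ (Borell, 1975).

(b) Case (iii) places no shape restriction on the longer tails. It includes every variable that has probability at least $1/2$ at its minimum, since then $\mu_-$ vanishes on $(0,1)$.

An increasing convex transformation multiplies the spacing density by a non-decreasing function. So (iii) also includes all such transforms, with finite mean, of the distributions in (a). Among them are the lognormal and all distributions with a decreasing density, such as the exponential, the Pareto and $\chi^2_1$. In particular, (iii) covers any two of the six marginals simulated by Kappara et al.\ (2022).

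(c) Marginals that are skewed in opposite directions are handled by replacing $Y$ with $-Y$. Then $\kmax=\kappa^-$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theo:skew}]
Fix the copula, and define
$$\Delta(\mu_-,\mu_+;\nu_-,\nu_+):=Z_{++}+Z_{--}-\sum_{\sigma,\tau}G_{\sigma\tau}.$$
This is linear in the pair $(\mu_-,\mu_+)$, and also in the pair $(\nu_-,\nu_+)$. By Lemma \ref{lem:fold}, we have to show that $\Delta\geq0$.

(i) It is enough to show that $\sum_{\sigma,\tau}(N_{\sigma\tau}^2-abN_{\sigma\tau})\leq2\psi(a,b)$. By symmetry, suppose $a\leq b$. For each $\sigma$, the point $(N_{\sigma+},N_{\sigma-})$ lies in the triangle with vertices $(0,0)$, $(a,0)$ and $(0,a)$. The sum over $\tau$ is a convex function of this point. It is therefore at most $a^2-a^2b=\psi(a,b)$.

(ii) Let $\lambda\in\CT_1$. By \eqref{eq:scale} with $\xi=1$,
\begin{equation}\label{eq:row}
\sum_\tau\int\big(N_{\sigma\tau}^2-abN_{\sigma\tau}\big)\,d\lambda(b)\leq\big(\theta_{\sigma+}(a)+\theta_{\sigma-}(a)\big)\Psi_\lambda(a)=\Psi_\lambda(a).
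\end{equation}
Integrate with respect to $\mu_\sigma$ and sum over $\sigma$. This gives $\Delta(\mu_-,\mu_+;\lambda,\lambda)\geq0$ for all $\mu_-$ and $\mu_+$.

(iii) Write $\mu_+=\mu_-+\mu_0$ and $\nu_+=\nu_-+\nu_0$, where $\mu_0,\nu_0\geq0$. Then
$$\Delta(\mu_-,\mu_+;\nu_-,\nu_+)=\Delta(\mu_-,\mu_+;\nu_-,\nu_-)+\Delta(\mu_-,\mu_-;0,\nu_0)+\Delta(0,\mu_0;0,\nu_0).$$
The first term is non-negative by the argument for (ii). So is the second, after interchanging $X$ and $Y$. The third is non-negative by the first bound in \eqref{eq:point}.

Finally, suppose $\Delta=0$ in (ii) or (iii), and $\nu_-$ has a positive density. Then \eqref{eq:row} with $\lambda=\nu_-$ is an equality for $\mu_\sigma$-almost every $a$. Fix such an $a$. By continuity, the second bound in \eqref{eq:point} is an equality for all $b\in(0,1]$. At $b=1$ this reads $a^2\theta(\theta-1)=0$. So $\theta_{\sigma\tau}(a)=1$ for one value of $\tau$.

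For this $\tau$ we have $N^2-abN=\psi(a,b)$. The roots are $\min(a,b)>0$ and $ab-\min(a,b)\leq0$. Since $N$ is continuous in $b$ and $N_{\sigma\tau}(a,1)=a$, we get $N_{\sigma\tau}(a,b)=\min(a,b)$ for all $b$.

Thus, for almost every $x$ with $0<F_1(x)<1$, the event $\{U\leq F_1(x)\}$ is a lower or an upper tail event of $V$. These events are nested, so they are all of the same kind. By right continuity, $F_{12}$ is one of the Fr\'echet bounds.
\end{proof}

\subsection{A two-point marginal, and a characterization}

When one variable takes two values, the problem can be solved with no shape assumption on the other. For $x,y\geq0$ with $p=x+y\leq1/2$, let
$$D_{x,y}(v):=\min(x,v)+(v-1+y)_+-pv,\qquad e(x,y):=\int D_{x,y}^2\,d\nu.$$
Thus $e(x,y)$ is Bergsma's covariance between $Y=F_2^{-1}(V)$ and the indicator of the event $\{V\leq x\}\cup\{V>1-y\}$.

\begin{theorem}\label{theo:binary}
Let $F_2$ be arbitrary.
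\begin{enumerate}[label=(\roman*)]
\item Suppose $X$ takes the values $0$ and $1$, and the rarer value has probability $p$. Then
$$\kmax=\max_{0\leq x\leq p}e(x,p-x).$$
\item We have $\kmax=\kappa^+$ for every $F_1$ if and only if $F_2$ is symmetric and
\begin{equation}\label{eq:twotail}
e(x,y)\leq e(x+y,0)\qquad\text{for all }x,y\geq0\text{ with }x+y\leq1/2.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Part (ii) is analogous to the characterization, in Bobkov and Houdr\'e (1997), of the distributions for which half-lines solve the isoperimetric problem.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theo:binary}]
(i) Let $0<p\leq1/2$. Call a Lipschitz function $D$ on $[0,1]$ \textit{admissible} if $D(0)=D(1)=0$ and $-p\leq D'\leq1-p$. Both $C(p,v)-pv$ and $(1-p)v-C(1-p,v)$ are admissible. By \eqref{eq:copula}, it is enough to prove that
\begin{equation}\label{eq:dom}
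\text{every admissible }D\text{ satisfies }|D|\leq|D_{x,p-x}|\text{ for some }x\in[0,p].
\end{equation}
By linear interpolation and compactness of $[0,p]$, we may assume that $D$ is piecewise linear.

On an interval $[s,t]$, define the positive and the negative \textit{tent} by
$$\min\big((1-p)(v-s),\ p(t-v)\big)\qquad\text{and}\qquad-\min\big(p(v-s),\ (1-p)(t-v)\big).$$
Any admissible function that vanishes at $s$ and $t$ lies between them on $[s,t]$. Split $[0,1]$ at finitely many zeros of $D$ into intervals on which $D$ does not change sign. On each, replace $D$ by the tent of the same sign. This does not decrease $|D|$. Nor does merging two adjacent tents of the same sign into a single tent.

Next consider a negative tent followed by a positive tent. Rescale their intervals to $[0,z]$ and $[z,1]$. Suppose $z\leq1/2$. Then on $[0,z]$,
$$|D(v)|\leq pv\leq\min\big((1-p)v,\ p(1-v)\big).$$
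So the positive tent on $[0,1]$ dominates both tents in absolute value. If $z\geq1/2$, the negative tent on $[0,1]$ does so, by reflection.

After finitely many mergers, we are left with one tent, or with a positive tent followed by a negative one. These are exactly the functions $D_{x,p-x}$. This proves \eqref{eq:dom}.

(ii) Suppose $F_2$ is symmetric and satisfies \eqref{eq:twotail}. Fix $u$ and let $p=\min(u,1-u)$. By \eqref{eq:dom},
\begin{equation}\label{eq:slice}
\int\big[C(u,v)-uv\big]^2d\nu(v)\leq e(p,0)=e(0,p)=\int\big[\min(u,v)-uv\big]^2d\nu(v).
\end{equation}
Integrating with respect to $\mu$ gives $\kappa\leq\kappa^+$.

Conversely, suppose $\kmax=\kappa^+$ for every $F_1$. Apply (i) with $\BP(X=0)=p$, and again with $\BP(X=1)=p$. This gives \eqref{eq:twotail}, and also $e(p,0)=e(0,p)$. By Lemma \ref{lem:fold}, the latter says that $\Psi_{\nu_-}=\Psi_{\nu_+}$ on $(0,1)$.

Now let $h(a)=(1-a)/a^2$. For any half $\lambda$,
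$$\frac{\Psi_\lambda(a)}{a^2}=\int b^2h\big(\max(a,b)\big)\,d\lambda(b)=-\int_a^1h'(s)\Big[\int_{(0,s]}b^2d\lambda(b)\Big]ds.$$
Since $h'<0$, the function $\Psi_\lambda$ determines $\lambda$ on $(0,1)$. Hence $\nu_-=\nu_+$, and $F_2$ is symmetric.
\end{proof}

\subsection{The role of the tails}

The next result shows that the exponent $1$ in Theorem \ref{theo:skew} is sharp. It also shows that the skewness assumption in part (iii) of that theorem cannot be dropped.

\begin{theorem}\label{theo:tails}
\begin{enumerate}[label=(\roman*)]
\item Let $1<\xi<2$. There is a symmetric $F_2$ with halves in $\CT_\xi$, and a two-point $F_1$, such that $\kmax>\max(\kappa^+,\kappa^-)$.
\item Let $1/2<\xi<1$. There are $F_1$ and $F_2$, with positive densities on their supports, such that $F_i^{-\xi}$ and $(1-F_i)^{-\xi}$ are convex there and $\kmax>\max(\kappa^+,\kappa^-)$.
\end{enumerate}
\end{theorem}

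\begin{proof}
(i) Let both halves of $F_2$ equal $\lambda_\epsilon(db)=b^{-1-\xi}\mathbf{1}(b>\epsilon)\,db$. Let $X$ be $0$ with probability $a/2<1/2$, and $1$ otherwise. Put $K=\int_0^\infty\min(1,b)^2b^{-1-\xi}db$. For either monotone coupling,
$$\sum G_{\sigma\tau}=\Psi_{\lambda_\epsilon}(a)\leq Ka^{2-\xi}.$$
Now let $\{X=0\}$ be the union of the two tails of $V$ of probability $a/4$ each. With $m=\min(a/2,b)$, we get
$$\sum G_{\sigma\tau}=2\int(m^2-abm)\,d\lambda_\epsilon(b).$$
At $\epsilon=0$, this equals $2^{\xi-1}Ka^{2-\xi}+O(a^{3-\xi})$ as $a\to0$. So it exceeds $Ka^{2-\xi}$ for a small fixed $a$. By dominated convergence, the same is true for small $\epsilon>0$. For such $\epsilon$, $F_2$ has bounded support.

(ii) The convexity conditions hold if the spacing densities $q_i$ are positive, $u^{1+\xi}q_i(u)$ is non-decreasing, and $(1-u)^{1+\xi}q_i(u)$ is non-increasing. For $K>0$, this is true of
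$$q_1(u)=u^{-1-\xi},\qquad q_2(u)=(1-u)^{-1-\xi}+K(2-u).$$
Both distributions have finite means. By Lemma \ref{lem:fold},
$$4(\kappa^+-\kappa^-)=\iint\psi\,d(\mu_--\mu_+)\,d(\nu_--\nu_+).$$
Since $q_1$ and $2-u$ are strictly decreasing, this is positive for large $K$. Fix such a $K$.

Let $V=1-U$ when $A\leq t$, and $V=U$ otherwise. Then
$$N_{+-}=N_{-+}=\min(a,b,t),\qquad N_{++}=N_{--}=\big(\min(a,b)-t\big)_+.$$
We compare this with $V=U$ as $t\to0$. The integrals of $abN_{\sigma\tau}$ change by $O(t)$. Each of $N_{++}^2$ and $N_{--}^2$ decreases by at most $2t\min(a,b)$. Their integrals also change by $O(t)$, because $\mu_+$ and $\nu_-$ are finite measures. On the other hand, for some $c_0>0$ and all small $t$,
$$\iint N_{-+}^2\,d\mu_-\,d\nu_+\geq t^2\mu_-\big((t,1]\big)\,\nu_+\big((t,1]\big)\geq c_0\,t^{2-2\xi}.$$
Since $2-2\xi<1$, we get $\kappa>\kappa^+>\kappa^-$ for small $t$.
\end{proof}

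\section{A normalized coefficient and its estimate}\label{sec:est}

Write $\rho_{\max}=\kmax/\sqrt{\kappa(X,X)\kappa(Y,Y)}$. The distance correlation ranges over $[0,\sqrt{\rho_{\max}}]$, and Theorems \ref{theo:lc}--\ref{theo:binary} make this interval explicit.
\vskip5pt

\noindent\textbf{Example 2}. Let $Y$ be uniform on $(0,1)$. Then $\int_0^1[\min(u,v)-uv]^2dv=u^2(1-u)^2/3$ and $\kappa(Y,Y)=1/90$. By Theorem \ref{theo:skew}(ii), for every $F_1$,
$$\kmax=\frac13\int F_1(x)^2\big(1-F_1(x)\big)^2dx.$$
If $X$ is standard exponential, then $\kmax=1/36$ and $\kappa(X,X)=1/12$. So $\rho_{\max}=\sqrt{30}/6\approx0.91$.

If $X$ is Bernoulli with parameter $p$, then $\rho_{\max}=\sqrt{10}\,p(1-p)$. For $p=0.05$, a value of $\rho$ near $0.15$ is already the largest that the marginals allow.
\vskip5pt

This suggests the coefficient
$$\rho^\circ(X,Y):=\frac{\kappa(X,Y)}{\max(\kappa^+,\kappa^-)}.$$
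It vanishes only under independence, and it agrees with $\rho$ when the marginals are of the same type. Under the assumptions of Theorem \ref{theo:lc} or Theorem \ref{theo:skew}, its range is exactly $[0,1]$.

Let $\hat\kappa$ be Bergsma's $V$-statistic, that is, \eqref{eq:kappa} evaluated at the empirical distribution of an i.i.d.\ sample. Let $\hat\kappa^+$ and $\hat\kappa^-$ be its values after sorting the two samples in the same order and in opposite orders. The three integrands converge pointwise almost surely, and are bounded by $\hat F_1(1-\hat F_1)\hat F_2(1-\hat F_2)$. The integral of this bound is one quarter of the product of the two sample Gini mean differences, and converges almost surely to its population value. By the generalized dominated convergence theorem, $\hat\kappa/\max(\hat\kappa^+,\hat\kappa^-)$ is strongly consistent for $\rho^\circ$.

Empirical marginals need not satisfy our shape conditions, so this estimate can exceed $1$. That cannot happen if one of the variables is replaced by its ranks, its normal scores, or any of the scores below.

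\begin{theorem}\label{theo:sample}
Let $F$ be symmetric, with halves in $\CT_1$ and a positive spacing density $q$. Let $y_i=F^{-1}\big((i-1/2)/n\big)$ for $1\leq i\leq n$. Then, for all reals $x_1\leq\cdots\leq x_n$ and every permutation $\pi$,
$$\hat\kappa\big((x_i,y_{\pi(i)})_{i\leq n}\big)\leq\hat\kappa\big((x_i,y_i)_{i\leq n}\big).$$
\end{theorem}

\begin{proof}
Both empirical spacing measures are carried by the multiples of $1/n$. That of the scores is symmetric, and gives the point $i/n$ the mass $y_{i+1}-y_i$. Use it as $\nu$ in the definition of $e$. As in \eqref{eq:slice}, it suffices to prove \eqref{eq:twotail} when $p=x+y$ is a multiple of $1/n$.

The function $x\mapsto e(x,p-x)$ is convex between consecutive multiples of $1/n$, because each $D_{x,p-x}(i/n)$ is affine there. By this and symmetry, we may take $x=j/n$, $y=l/n$ and $p=k/n$, where $1\leq j\leq l$ and $k=j+l$.

Write $m_x=\min(x,v)$. For $v\leq1/2$, the combined contribution of the points $v$ and $1-v$ to $D_{p,0}^2-D_{x,y}^2$ is
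$$\delta(v):=\big(m_p^2-m_x^2-m_y^2\big)+2pv\big(m_x+m_y-m_p\big).$$
Let $[v]$ be the multiple of $1/n$ nearest to $v$. Then
$$e(p,0)-e(x,y)=\int_0^{1/2}\delta([v])\,q(v)\,dv.$$
On the intervals $[0,x]$, $[x,y]$, $[y,p]$ and $[p,1/2]$, the function $\delta$ equals respectively
$$-(1-2p)v^2,\qquad 2pxv-x^2,\qquad(1-2p)v^2+2p^2v-x^2-y^2,\qquad 2xy.$$
So it is first non-positive and then non-negative. Since $v^2q(v)$ is non-decreasing, it is enough to show that $\int_0^{1/2}\delta([v])v^{-2}dv\geq0$.

Summation by parts gives $\int_0^\infty\min(x,[v])^2v^{-2}dv=2x$, and likewise for $y$ and $p$. So the first term of $\delta$ integrates to zero over $(0,\infty)$. It equals $2xy$ beyond $1/2$, and hence contributes $-4xy$ over $(0,1/2)$.

The second term is non-negative, and vanishes when $[v]\geq p$. The integral of $v^{-2}$ over $\{[v]=i/n\}$ is at least $n/i^2$. So this term contributes at least
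$$\frac{2k}{n^2}\sum_{i=1}^k\frac{\min(j,i)+\min(l,i)-i}{i}
=\frac{2k}{n^2}\Big(j\sum_{i=j+1}^k\frac1i+l\sum_{i=l+1}^k\frac1i\Big)\geq\frac{4jl}{n^2}=4xy.$$
This completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Bergsma's covariance detects every kind of dependence, and it is not evident that it should give its highest value to a monotone relation. We have shown that it does so for all log-concave marginals, and for broad classes of symmetric and skewed ones. In the counterexamples, $\kappa$ is increased by rearranging a small amount of probability in the tails.

The results also apply to several variables at once. If every marginal satisfies the assumptions of Theorem \ref{theo:skew}(iii), then one increasing coupling maximizes all the pairwise covariances. This gives the sharp upper bound for any index that is a positively weighted sum of pairwise values of $\rho$.

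We have not found $\kmax$ for every pair of marginals. Outside the cases covered by Theorems \ref{theo:lc}--\ref{theo:binary}, we have only the factor $2$ bound \eqref{eq:two}.

One gap is quite specific. Consider the distributions for which $F^{-\xi}$ and $(1-F)^{-\xi}$ are convex, studied by Laha, Miao and Wellner (2021). For this class, Hoeffding's conclusion holds in the limiting case $\xi=0$ by Theorem \ref{theo:lc}, and fails for $\xi>1/2$ by Theorem \ref{theo:tails}. The range $0<\xi\leq1/2$, which ends at the boundary of finite variance, remains open. Our arguments also rely on the ordering of the real line, and do not cover the distance covariance of random vectors.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Ansari, J. (2026). Copulas farthest from independence in quadratic Wasserstein distance. arXiv:2609.23940.
\item Beinert, R., Heiss, C. and Steidl, G. (2023). On assignment problems related to Gromov--Wasserstein distances on the real line. \textit{SIAM J. Imaging Sci.} 16, 1028--1032.
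\item Bergsma, W. (2006). A new correlation coefficient, its orthogonal decomposition and associated tests of independence. arXiv:math/0604627.
\item Bobkov, S. G. and Houdr\'e, C. (1997). Some connections between isoperimetric and Sobolev-type inequalities. \textit{Mem. Amer. Math. Soc.} 129, no. 616.
\item Borell, C. (1975). Convex set functions in $d$-space. \textit{Period. Math. Hungar.} 6, 111--136.
\item \c{C}amk{\i}ran, J. (2023). The maximum distance covariance of bounded random vectors. arXiv:2306.17067.
\item Catalano, M. and Lavenant, H. (2025). Measures of dependence based on Wasserstein distances. arXiv:2510.06034.
\item Doksum, K. A. (1975). Measures of location and asymmetry. \textit{Scand. J. Statist.} 2, 11--22.
\item D\"umbgen, L., Kolesnyk, P. and Wilke, R. A. (2017). Bi-log-concave distribution functions. \textit{J. Statist. Plann. Inference} 184, 1--17.
\item Hoeffding, W. (1940). Ma{\ss}stabinvariante Korrelationstheorie. \textit{Schr. Math. Inst. Univ. Berlin} 5, 181--233.
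\item Kappara, D., Bose, A. and Bhattacharjee, M. (2022). Assessing bivariate independence: Revisiting Bergsma's covariance. arXiv:2212.08921.
\item Laha, N., Miao, Z. and Wellner, J. A. (2021). Bi-$s^*$-concave distributions. \textit{J. Statist. Plann. Inference} 215, 127--157.
\item Schrott, S. (2026). Couplings farthest from the independent Gaussian. arXiv:2609.10467.
\item Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \textit{Ann. Statist.} 35, 2769--2794.
\end{list}

\section*{Appendix}
\appendix
\section{An elementary inequality}

\begin{lemma}\label{lem:elem}
For all $t>0$, we have $(t+e^{-t}/3)\tanh2t<2t-1+e^{-t}$.
\end{lemma}

\begin{proof}
For $t\geq1$, this follows from $\tanh2t<1$ and $t\leq2t-1$.

Let $0<t\leq1$. The function
$$\frac{z\coth z-1}{z^2}=\sum_{k\geq1}\frac{2}{z^2+k^2\pi^2}$$
is decreasing for $z>0$, and exceeds $1/4$ at $z=2$. Hence $\tanh2t\leq2t/(1+t^2)$. Taylor's formula gives
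$$t+\frac{e^{-t}}{3}\leq\frac{2+4t+t^2}{6},\qquad 2t-1+e^{-t}\geq\frac{t(3+t)}{3}.$$
So it suffices to show that $2+4t+t^2<(1+t^2)(3+t)$, that is, $1-3t+2t^2+t^3>0$. By convexity, $t^3\geq(3t-1)/4$ for $t\geq0$. Therefore
$$1-3t+2t^2+t^3\geq\frac{8t^2-9t+3}{4},$$
and the right side is positive because $9^2<4\cdot8\cdot3$.
\end{proof}

\end{document}
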